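# Weighted Tallying Bandits: Efficient Algorithms Pay for All the Slack in Repeated Exposure Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Weighted Tallying Bandit, the loss of an action depends on a weighted count of its plays in the last $m$ timesteps. Malik, Igoe, Li and Singh showed that if repeating one action is optimal up to a slack $\alpha$, then successive elimination has complete policy regret $\widetilde O(\sqrt{KT}+mK)+\alpha T$. They asked whether the term $\alpha T$ is optimal for every $\alpha$. We show that for polynomial-time algorithms it is optimal, including its leading constant, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The lower bound holds with two actions, one having constant loss and the other having a single sweet spot, even if the algorithm is told the entire problem. The weights may be required either to take just two values, such as $0.99$ and $1$, or to decay with time. In both cases an inefficient algorithm has regret $\widetilde O(\mathrm{poly}(m)\sqrt T)$. Underlying the result is an inapproximability theorem for planning. It is NP-hard, under randomized reductions, to tell whether the sweet spot can be hit on a $1-\epsilon$ fraction of timesteps or on at most an $m^{-1+\epsilon}$ fraction, and this exponent is optimal.

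## 1 Introduction

A worker who repeats a task first warms up and then tires. Her best performance occurs at an intermediate level of recent activity, and holding her at that level requires well-timed breaks. An algorithm that assigns the task must therefore choose a schedule as well as a worker.

The Weighted Tallying Bandit (WTB) of Malik et al. [MILS23] models such effects by making each loss a function of a weighted tally of recent plays. Their algorithm does not search over schedules. It finds the action that performs best under constant repetition, and then repeats it. Their Repeated Exposure Optimality condition ($\alpha$-REO) says that no schedule beats this by more than $\alpha$ per timestep, and their regret bound gives up the whole amount $\alpha T$. They observe that this term is necessary when $\alpha=\widetilde\Theta(\sqrt{mK/T})$, and leave other values of $\alpha$ open. They also single out fatigue after a sweet spot as an important case for future algorithms.

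Giving up all of $\alpha T$ looks wasteful. Several related models admit efficient constant-factor approximations to the best schedule (see Section 4), so one might hope to recover at least a fixed fraction of the slack. We rule this out. Our contributions are as follows.

- For all $\alpha,\epsilon>0$, no polynomial-time algorithm has complete policy regret at most $(1-\epsilon)\alpha T$ under $\alpha$-REO, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This holds in a minimal model of fatigue, with two actions, one sweet spot, and weights that are either two-valued or decaying.
- We determine how well planning can be approximated in this model when the weights decay and have $O(\log m)$ bits. A factor of $m$ is easy, and a factor of $m^{1-\epsilon}$ is hard.
- We give two upper bounds that delimit these results. Without a limit on computation, the term $\alpha T$ can be removed from our hard problems. If the weights decay and the sweet spot is wide, an efficient planner does improve the constant.

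## 2 Problem Formulation

Write $[r]=\{0,\dots,r-1\}$ and $\mathbb N=\{0,1,\dots\}$.

### 2.1 Weighted Tallying Bandit & Complete Policy Regret

A WTB has $K$ actions, a horizon $T$ and a memory capacity $m$. Each action $x$ has weights $w_x\in(0,1]^m$, which we index by the lag $i\in[m]$, and a loss function $h_x:\mathbb R\to[0,1]$. If the player chooses $a_t=x$, the *tally* is
$$z_t=\sum_{i\in[m],\ i<t}w_{x,i}\,\mathbb I(a_{t-i}=x).$$
The player incurs expected loss $h_x(z_t)$, and observes an independent sample in $[0,1]$ with this mean. A *policy* is a sequence of $T$ actions. The complete policy regret (CPR), denoted $\mathcal R^{\rm cp}$, is $\sum_t h_{a_t}(z_t)$ minus the least value of this sum over all policies.

### 2.2 Repeated Exposure Optimality

A WTB satisfies $\alpha$-REO if some action $x^\star$ has $h_{x^\star}(\|w_{x^\star}\|_1)\le h_x(z)+\alpha$ for every action $x$ and every tally $z$ that $x$ can attain. Given $M\ge m$, the successive elimination algorithm of [MILS23, Theorem 1] runs in nearly linear time, and with probability $1-\delta$ it has
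$$\mathcal R^{\rm cp}\le 4KM+Km\log T+800\sqrt{KT\log(2K\log(T)/\delta)}+\alpha T.\tag{1}$$

### 2.3 Sweet Spot Problems

**Definition 1.** A *sweet spot problem* with weights $w$, center $z^\star$, radius $\rho$ and slack $\alpha\in(0,1]$ is the noiseless two-action WTB with $w_{x_1}=w_{x_2}=w$ and
$$h_{x_1}(z)=\alpha\min\{1,\,|z-z^\star|/\rho\},\qquad h_{x_2}\equiv\alpha .$$
A timestep is a *rest* if $x_2$ is played, and a *hit* if its loss is below $\alpha$.

Every such problem satisfies $\alpha$-REO. We study two classes.

- $\mathsf{Two}_\beta$, for a fixed rational $\beta\in(0,1)$: the weights lie in $\{\beta,1\}$ and $\rho=1$. In particular, the losses are $1$-Lipschitz.
- $\mathsf{Dec}_d$, for a fixed integer $d\ge1$: the weights satisfy $w_0\ge\dots\ge w_{m-1}$, and they and $z^\star$ are integer multiples of $\rho=m^{-d}$.

An algorithm, possibly randomized, is *efficient* if it runs in time polynomial in $T$ and the description length of the problem. Our lower bounds give it that whole description as input, so they also apply when the weights and losses must be learned. We ask:

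> *Can an efficient algorithm replace $\alpha T$ in Eq. (1) by $0.99\,\alpha T$, at least on sweet spot problems?*

## 3 Main Results

Section 3.1 answers this question, and Section 3.2 gives the underlying result on planning. Section 3.3 describes when the term $\alpha T$ can be improved.

### 3.1 The Slack Must Be Paid in Full

**Theorem 1.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and let $\mathcal C$ be either $\mathsf{Two}_\beta$ or $\mathsf{Dec}_1$. Fix rationals $\alpha\in(0,1]$ and $\epsilon\in(0,1)$, and an integer polynomial $T=T(m)\ge16m/\epsilon$. For every efficient algorithm, there are problems in $\mathcal C$ with slack $\alpha$ and arbitrarily large $m$ on which*
$$\mathbb E[\mathcal R^{\rm cp}]>(1-\epsilon)\,\alpha T .$$

The proof is in Appendix A. We make three remarks.

**Optimality of Successive Elimination.** With $M=m$ and $\delta=1/T$, Eq. (1) gives $\mathbb E[\mathcal R^{\rm cp}]\le\alpha T+\widetilde O(\sqrt T+m)$ on these problems. So the best coefficient of $\alpha T$ available to efficient algorithms is exactly $1$. Successive elimination attains it without knowing the weights or the losses, and knowing them does not help.

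**Range of Parameters.** The reduction does not depend on $\alpha$, so $\alpha$ may also be any polynomial-time computable positive function of $m$. Copying $x_2$ extends the result to any fixed $K\ge2$. Some limit on the horizon is necessary, because dynamic programming over the $2^m$ recent histories is polynomial in $T$ once $T\ge2^m$.

**Fatigue.** The loss of $x_1$ falls once and rises once. Hence an efficient extension of [MILS23] to fatigue needs assumptions beyond this shape, even if the weights decay or are all within one percent of each other.

### 3.2 Inapproximability of Planning

We reduce from Numerical Matching with Target Sums (NMTS). An instance consists of three lists $(a_i),(b_i),(s_i)$, each of $n\ge2$ positive integers written in unary. It is a yes-instance if the lists can be reordered so that $a_i+b_i=s_i$ for all $i$. This problem is NP-complete [GJ79, problem SP17].

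**Definition 2.** An *$(\epsilon,\gamma)$-reduction* to a class is a randomized polynomial-time map from NMTS instances to problems in the class, with $m$ exceeding any prescribed constant, such that the following hold.

- On a yes-instance, for every outcome and every $T$, some policy has zero loss on at least $(1-\epsilon)T-2m$ timesteps.
- On a no-instance, with probability at least $0.9$, every policy has at most $m^{1-\gamma}$ hits in any $m$ consecutive timesteps.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is*

*(a) an $(\epsilon,1/12)$-reduction to $\mathsf{Two}_\beta$;*

*(b) an $(\epsilon,\gamma)$-reduction to $\mathsf{Dec}_1$, for some $\gamma=\gamma(\epsilon)>0$;*

*(c) an $(\epsilon,1-\epsilon)$-reduction to $\mathsf{Dec}_d$, for some $d=d(\epsilon)$.*

The proof is in Appendix B, and does not use the PCP theorem.

**Tightness.** In $\mathsf{Dec}_d$, the usual dynamic program for subset sum finds a window with tally $z^\star$ in polynomial time, if one exists. Playing that window cyclically gives one hit every $m$ timesteps. Part (c) shows that an efficient planner cannot guarantee much more, even when almost every timestep could be a hit.

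**Proof Idea.** A sweet spot problem imposes just one linear equation, and the same equation at every timestep. We encode a solution of NMTS as a pattern of rests, so nearly all translates of the pattern must satisfy that equation. To arrange this, we express NMTS as the search for a small nonnegative element of a polynomial ideal. Translation then corresponds to multiplication by a monomial, which preserves the ideal. A random linear form tests membership, and the patterns are sparse enough for a union bound over all policies. Two further constructions turn this form into two-valued weights and into decaying weights.

### 3.3 When the Slack Can Be Recovered

The obstacle in Theorem 1 is computational, as the following standard optimism bound shows.

**Proposition 1.** *Consider any WTB with known weights and unknown losses, having $N$ attainable (action, tally) pairs. There is an algorithm with*
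$$\mathbb E[\mathcal R^{\rm cp}]=O\big(\sqrt{NT\log(2NT)}+mN\log(2T)\big).$$

The proof is in Appendix C. We have $N=O(m)$ in $\mathsf{Two}_\beta$ and $N\le2m^2$ in $\mathsf{Dec}_1$. So at $T=m^6$, for example, regret $\widetilde O(T^{2/3})$ is achievable on both classes, while efficient algorithms suffer $(1-\epsilon)\alpha T$.

The class $\mathsf{Two}_\beta$ has a wide sweet spot, and $\mathsf{Dec}_1$ has decaying weights. Theorem 1 becomes false if we require both features at once.

**Proposition 2.** *Consider a sweet spot problem with non-increasing weights, $\rho=1$ and $T\ge12m$. The greedy policy, which plays $x_1$ exactly when the resulting tally would be at most $z^\star+1/2$, has $\mathcal R^{\rm cp}\le\frac78\alpha T$.*

The proof is in Appendix D.

## 4 Related Work

**Tallying Settings.** The closest lower bounds are statistical. The $\widetilde\Omega(\sqrt{mKT})$ bound of [MLS22] matches $\alpha T$ at one scale of $\alpha$. Scaling the losses in [MILS23, Proposition 1] by $\alpha$ gives $\widetilde\Omega(\alpha\min\{2^m,T\}/m)$, by hiding one good tally among exponentially many. Our problems have polynomially many tallies and hide nothing. The algorithms of [MLS22, ABGK22] compete with all schedules, but take exponential time. Proposition 1 uses the doubling argument of [JOA10]. Liu and Jia [LJ26] obtain a similar additive dependence on memory for linear bandits.

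**Planning in Related Non-Tallying Settings.** Hardness of planning is known for blocking, delay-dependent and last-switch-dependent bandits [BSSS19, CC20, LCCG22]. Those results concern exact optimality and use a growing number of actions. Constant-factor approximations are known for blocking, recharging and monotone last-switch-dependent bandits [BSSS19, PCS22, FGPZ23]. Gaps between statistical and computational efficiency also occur in reinforcement learning with linear value functions [KLLM22].

**Translation-Invariant Problems.** Hardness persists under translation symmetry for circulant graphs [CGV98] and for weighted tilings of grids [AI22]. The three substitutions in our Lemma 1 record line sums in three directions, as in discrete tomography [GGP99]. Testing a linear system by a random combination of its equations, and packing several equations into the digits of one, are classical devices. Our use of Finner's inequality for a tail bound is in the spirit of [GLSS15]. We are not aware of an earlier inapproximability result for a single linear equation sliding along a binary sequence.

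## 5 Discussion

We showed that, among efficient algorithms, successive elimination has the best possible dependence on the slack in REO. The result is conditional, and Proposition 1 shows that on our classes it cannot be extended to unrestricted algorithms.

Our result is also worst-case over the weights. It leaves open the complexity of specific forgetting curves, such as exact linear decay. The exponent $1/12$ in Theorem 2(a) is not optimized. Finally, Proposition 2 raises the question of whether decaying weights and Lipschitz losses admit a polynomial-time approximation scheme.

## A Proof of Theorem 1

Suppose an efficient algorithm has $\mathbb E[\mathcal R^{\rm cp}]\le(1-\epsilon)\alpha T$ on every problem in $\mathcal C$ with slack $\alpha$ and large enough $m$. Given an NMTS instance, apply the $(\epsilon/8,\gamma)$-reduction of Theorem 2. Take $m$ large enough that this regret bound applies and $2m^{-\gamma}<\epsilon/4$. Simulate the algorithm on the resulting problem, and let $Y$ be its number of hits.

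On a yes-instance, some policy has zero loss on at least $(1-\epsilon/8)T-2m\ge(1-\epsilon/4)T$ timesteps. So the optimal loss is at most $\epsilon\alpha T/4$. The algorithm's loss is at least $\alpha(T-Y)$, and therefore $\mathbb EY\ge3\epsilon T/4$. Since $Y\le T$, this gives $\Pr(Y\ge\epsilon T/4)\ge\epsilon/2$.

On a no-instance, with probability at least $0.9$ over the reduction, every run has
$$Y\le\lceil T/m\rceil\, m^{1-\gamma}\le 2Tm^{-\gamma}<\epsilon T/4.$$

Run $\lceil6/\epsilon\rceil$ independent simulations on the same problem, and accept if any has $Y\ge\epsilon T/4$. This decides NMTS in polynomial time with error at most $0.1$, so $\mathsf{NP}\subseteq\mathsf{BPP}$. $\blacksquare$

## B Proof of Theorem 2

Fix $k=\lceil7/\epsilon\rceil$. Constants and degrees of polynomials may depend on $\epsilon$ and $\beta$. We assume exact uniform sampling from finite ranges. Fair coins achieve this up to a negligible error, without leaving the range.

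### B.1 Preliminaries

It is convenient to describe a window by its rests. Count all times $t\le0$ as rests. Let $U_t=\{i\in[m]:t-i\text{ is a rest}\}$ and $w(U)=\sum_{i\in U}w_i$. Each construction specifies $w$ and a target $c$, and sets $z^\star=\|w\|_1-c$. Then a hit at time $t$ requires $|w(U_t)-c|<\rho$. The loss is zero if $0\notin U_t$ and $w(U_t)=c$.

For yes-instances it suffices to find $S'\subseteq[m]$ such that, with addition modulo $m$,
$$0\notin t+S'\ \text{ and }\ w(t+S')=c\qquad\text{for at least }(1-7/k)m\text{ values }t\in[m].\tag{2}$$
Indeed, the policy that rests exactly when $(-t\bmod m)\in S'$ has $U_t=t+S'$ for all $t\ge m$. The times $m,\dots,T$ contain at least $T/m-2$ full periods, which gives the required number of zero losses.

Both constructions start from the following random vector.

**Lemma 1.** *Given an NMTS instance, there are polynomially bounded integers $L\ge\max\{n,k\}$ and $G\ge1$ with the following property. For any positive integers $q,J$, put $m_0=JL$. In time polynomial in $q$, $J$ and the instance size, we can sample $R\in\mathbb Z^{m_0}$, made of $J$ independent blocks of length $L$, with all $|R_g|\le qG$ and such that:*

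*(i) On a yes-instance, there are a set $S\subseteq[m_0]$ of size $n+1$ and at least $(1-4/k)m_0$ "good" shifts $\tau\in[m_0]$. Each good shift has $\tau+S\subseteq\{1,\dots,m_0-1\}$, and $\sum_{g\in\tau+S}R_g=0$ for every outcome.*

*(ii) On a no-instance, every $u\in\mathbb N^{m_0}$ satisfies one of two alternatives. Either $\langle R,u\rangle$ takes each value with probability at most $1/q$, or $\langle R,u\rangle$ is always zero and $\|u\|_1\ne n+1$.*

The next lemma turns a bound for each fixed window into a bound for all policies, including those that depend on the weights.

**Lemma 2.** *Let $r\ge2$ and $\sigma\ge1$ be integers, and let $v\in\mathbb R^r$ be random, made of independent blocks of length $\ell$. Fix an interval $I$ and a set $\mathcal U\subseteq\{u\in\mathbb N^r:\|u\|_1\le\sigma\}$. Call $u$ accepted if $u\in\mathcal U$ and $\langle v,u\rangle\in I$. Suppose each fixed $u$ is accepted with probability at most $p$. Then, with probability at least $0.95$, the following holds for every $f:\mathbb Z\to\mathbb N$. Among any $r$ consecutive values of $t$, the window $(f(t-i))_{i\in[r]}$ is accepted at most*
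$$2pr+10\sigma^2\ell\ln(2r)$$
*times.*

Lemmas 1 and 2 are proved in Appendices B.4 and B.5.

### B.2 Two Weight Values: Part (a)

Let $q$ be a large constant times $(nGL)^4$, and set
$$J=q^8,\qquad \Gamma=\Big\lceil\frac{4kq^2}{1-\beta}\Big\rceil,\qquad B=4\Gamma qG .$$
Sample $R$ from Lemma 1. Given $R$, draw a word $v^g\in\{\beta,1\}^B$ independently for each $g\in[m_0]$, uniformly among words with exactly $B/2+\Gamma R_g$ ones. This number lies in $[B/4,3B/4]$, and
$$\sum_{e\in[B]}v^g_e=\frac{(1+\beta)B}{2}+(1-\beta)\Gamma R_g.\tag{3}$$
*Cell* $g$ consists of $k$ consecutive copies of $v^g$. Let $w$ be the concatenation of the cells, so that $m=kBm_0$. Set $c=(n+1)(1+\beta)B/2$.

**Yes-instances.** Let $S'$ consist of the first $B$ lags of each cell $g\in S$. Take $t=kB\tau+e$, where $\tau$ is good and $0\le e<(k-1)B$. Then $t+S'$ consists of $B$ consecutive lags in each cell $g\in\tau+S$, and it avoids cell $0$. Any $B$ consecutive weights in a cell have the sum in Eq. (3), so Lemma 1(i) gives $w(t+S')=c$. These $t$ make up at least a $(1-4/k)(1-1/k)$ fraction of $[m]$, which proves Eq. (2).

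**No-instances.** We need the following bound, proved in Appendix B.6.

**Lemma 3.** *On a no-instance, every fixed $U\subseteq[m]$ has $\Pr(|w(U)-c|<1)\le p$, where $p=57/((1-\beta)q)$.*

A hit forces $|U_t|\le\sigma:=\lceil(c+1)/\beta\rceil=O(nGq^3)$. Apply Lemma 2 to $w$, with $\ell=m/J$, with $I=(c-1,c+1)$, and with $\mathcal U$ the binary vectors having at most $\sigma$ ones. With probability at least $0.95$, the fraction of hits of any policy in any $m$ consecutive timesteps is at most
$$2p+\frac{10\sigma^2\ln(2m)}{J}=O\Big(\frac1q+\frac{n^2G^2\log q}{q^2}\Big)=O(1/q).$$
Since $m=O(q^{11}GL)=O(q^{11.25})$, this is at most $m^{-1/12}$ for large $q$. $\blacksquare$

### B.3 Decaying Weights: Parts (b) and (c)

Adding a steep ramp makes any weights decay, but the ramp's contribution to the tally must stay constant in time. We achieve this with a regular background of rests. A gap in the background then carries the sparse pattern of Lemma 1.

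Let $J=q$ be a large constant times $(nL)^{\lceil8/\epsilon\rceil}$, and sample $R$. For an integer $\Lambda\ge k$ chosen below, let $m=k\Lambda m_0$. For $g\in[m_0]$ and $j\in[k]$, *cell* $(g,j)$ is the set of lags $\Lambda(kg+j)+[\Lambda]$. The cells with a common $j$ form *lane* $j$. For $U\subseteq[m]$, let $u_{g,j}$ count the elements of $U$ in cell $(g,j)$. With $\mu=m_0-n-1$, consider the equations
$$\sum_j u_{0,j}=k,\qquad \sum_j j\,u_{0,j}=\binom k2+1,\tag{4}$$
$$\Big(\sum_g u_{g,j}\Big)-\mu\,u_{0,j}=n+1,\qquad \sum_g R_g\,(u_{g,j}-u_{0,j})=0\qquad(j\in[k]),\tag{5}$$
$$\sum_{g,j}(km_0-kg-j)\,u_{g,j}=\binom{km_0+1}{2}-\mu .\tag{6}$$

**The weights.** Write these equations as $F_\nu(u)=c_\nu$ for $0\le\nu\le D:=2k+2$, with Eq. (6) last. Let $C$ be a polynomially bounded integer that bounds all coefficients and right sides in absolute value, and put $Q=8C^2$. Define the integers $W_{g,j}$ and $c'$ by
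$$\langle W,u\rangle=\sum_\nu Q^\nu F_\nu(u),\qquad c'=\sum_\nu Q^\nu c_\nu.$$
We have $C\sum_{\nu<D}Q^\nu\le Q^D/4$. Therefore $W_{g,j}/Q^D$ is within $1/4$ of $km_0-kg-j$. In particular, $W_{g,j}\ge\frac34Q^D$, and $W_{g,j}$ decreases as $kg+j$ increases.

We claim that a nonnegative integer vector $u$ has $\langle W,u\rangle=c'$ exactly when Eqs. (4)–(6) hold. One direction is immediate. For the other, $c'\le(C+\frac14)Q^D$ implies $\|u\|_1\le2C$. So $|F_\nu(u)-c_\nu|\le2C^2+C<Q$ for all $\nu$. Now reduce $\sum_\nu Q^\nu(F_\nu(u)-c_\nu)=0$ modulo $Q$, divide by $Q$, and repeat. Every term vanishes, which proves the claim.

The vector $W$ does not depend on $\Lambda$, and $\max W\le m_0^d$ for a constant integer $d$.

- For part (b), take $\Lambda=m_0^d$ and $\rho=1/m$.
- For part (c), take $\Lambda=k$ and $\rho=m^{-d}$.

Give every lag in cell $(g,j)$ the weight $\rho W_{g,j}$, and set $c=\rho c'$. The problem lies in $\mathsf{Dec}_1$ or $\mathsf{Dec}_d$ respectively. Moreover, $|w(U)-c|<\rho$ holds if and only if $w(U)=c$, that is, if and only if Eqs. (4)–(6) hold.

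**Yes-instances.** Start with the first lag of every cell. For each $g\notin S$, replace the first lag of cell $(g,0)$ by the second lag of cell $(g,1)$. Call the result $S'$.

Take $t=\Lambda(k\tau+j^*)+e$, where $\tau$ is good, $0\le j^*\le k-2$ and $1\le e\le\Lambda-2$. Every element of $t+S'$ is congruent to $e$ or $e+1$ modulo $\Lambda$, so $0\notin t+S'$. The cell counts of $t+S'$ all equal $1$, except that
$$u_{g,j^*}=0\quad\text{and}\quad u_{g,j^*+1}=2\qquad\text{for each of the $\mu$ indices }g\notin\tau+S .$$
These indices include $g=0$, which gives Eq. (4). Relative to the all-ones counts, $\mu$ units have each moved to the next cell, which gives Eq. (6).

It remains to check Eq. (5). Lane $j^*$ has total $n+1$ and $u_{0,j^*}=0$. Lane $j^*+1$ has total $m_0+\mu$ and $u_{0,j^*+1}=2$. Every other lane has total $m_0$ and $u_{0,j}=1$. So the first equation holds in all lanes. The left side of the second is $0$ or $\pm\sum_{g\in\tau+S}R_g$, which is zero by Lemma 1(i).

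These $t$ make up at least a $(1-4/k)(1-1/k)(1-2/\Lambda)\ge1-7/k$ fraction of $[m]$, which proves Eq. (2).

**No-instances.** Consider a hit. By Eq. (4), the nonnegative integers $u_{0,j}$ sum to $k$ and are not all $1$. Hence $u_{0,j}=0$ for some $j$, and in that lane Eq. (5) reads
$$\sum_g u_{g,j}=n+1,\qquad\sum_gR_g\,u_{g,j}=0.\tag{7}$$

Fix a lane $j$ and a residue $\theta\in[k\Lambda]$. Let $f(\tau)$ count the rests at the times $\theta+k\Lambda\tau-\Lambda j-e$, for $e\in[\Lambda]$. At time $t=\theta+k\Lambda\tau$ we then have $u_{g,j}=f(\tau-g)$.

Apply Lemma 2 to $R$, with $I=\{0\}$ and $\mathcal U=\{u:\|u\|_1=n+1\}$. By Lemma 1(ii) we may take $p=1/q$. With probability at least $0.95$, simultaneously for all policies and all $j$ and $\theta$, Eq. (7) holds for at most
$$A=2L+10(n+1)^2L\ln(2m_0)$$
of any $m_0$ consecutive values of $\tau$. Our choice of $q$ ensures $kA\le m_0^{\epsilon/2}$. Summing over $j$ and $\theta$, any $m$ consecutive timesteps contain at most $k\Lambda\, m_0^{\epsilon/2}$ hits.

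In part (c), this is $k^2m_0^{\epsilon/2}\le m^\epsilon$ for large $q$. In part (b), it is at most $m\cdot m_0^{-1/2}$. Since $m\le m_0^{d+2}$, we may take $\gamma=1/(2d+4)$. $\blacksquare$

### B.4 Proof of Lemma 1

Let $P_a=\sum_i\xi^{a_i}$, $P_b=\sum_i\xi^{b_i}$ and $P_s=\sum_i\xi^{s_i}$. Define a ring homomorphism $\Phi:\mathbb Z[V,X,Y,Z]\to\mathbb Z[\xi]^3$ by
$$\Phi(F)=\big(F(1,\xi,1,-P_a),\ F(1,1,\xi,-P_b),\ F(1,\xi,\xi,-P_s)\big).$$
On a yes-instance, order the lists so that $a_i+b_i=s_i$. Then
$$F^\star=Z+\sum_{i=1}^nV^iX^{a_i}Y^{b_i}$$
is a sum of $n+1$ distinct nonconstant monomials, and $\Phi(F^\star)=0$.

**Claim.** *If some nonzero $F\in\ker\Phi$ has nonnegative coefficients with sum at most $n+1$, then the instance is a yes-instance.*

Write $F(1,1,1,Z)=\sum_l\nu_lZ^l$. Setting $\xi=1$ in $\Phi(F)=0$ gives $\sum_l\nu_l(-n)^l=0$. Let $l$ be the least index with $\nu_l>0$. Then $n$ divides $\nu_l$, and some later coefficient is also positive. Since the coefficients sum to at most $n+1$, we have $\nu_l=n$, and exactly one other coefficient $\nu_{l'}$ is nonzero, with $\nu_{l'}=1$. Now $n+(-n)^{l'-l}=0$ forces $l'=l+1$. Hence
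$$F=Z^l\Big(Z\,V^eX^fY^g+\sum_{i=1}^nV^{e_i}X^{f_i}Y^{g_i}\Big)$$
for some exponents. As $\mathbb Z[\xi]$ has no zero divisors, we may cancel the image of $Z^l$ in each component of $\Phi(F)=0$. This gives
$$\sum_i\xi^{f_i}=\xi^fP_a,\qquad\sum_i\xi^{g_i}=\xi^gP_b,\qquad\sum_i\xi^{f_i+g_i}=\xi^{f+g}P_s .$$
So $(f_i-f)$ is a reordering of $(a_i)$, $(g_i-g)$ is a reordering of $(b_i)$, and their termwise sum is a reordering of $(s_i)$. This proves the claim.

**The vector $R$.** Let $H$ be the maximum of $n$ and all the listed integers, and let $L=k(kH)^3$. For $e,f,g\in[kH]$ and $l\in[k]$, give the monomial $V^eX^fY^gZ^l$ the index
$$i=e+f(kH)+g(kH)^2+l(kH)^3\in[L].$$
Its image under $\Phi$ consists of three polynomials of degree below $3kH$. Let $\phi_i\in\mathbb Z^{9kH}$ list their coefficients. Then $\|\phi_i\|_1\le G:=3n^k$. Draw $r_0,\dots,r_{J-1}$ independently and uniformly from $[q]^{9kH}$, and set
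$$R_{jL+i}=\langle r_j,\phi_i\rangle.$$
This takes polynomial time, the blocks are independent, and all entries are at most $qG$ in absolute value.

For (i), let $S$ be the set of indices of the monomials of $F^\star$. Call $\tau=jL+i$ good if the digits of $i$ satisfy $e,f,g<(k-1)H$ and $l<k-1$. The good fraction is $(1-1/k)^4\ge1-4/k$. Adding such an $i$ to an element of $S$ causes no carry. So $i+S$ indexes the monomials of $V^eX^fY^gZ^lF^\star$, which lies in $\ker\Phi$. The entries of $R$ on $\tau+S$ therefore sum to zero. Also $0\notin\tau+S$, because $0\notin S$.

For (ii), let $\psi_j=\sum_{i\in[L]}u_{jL+i}\phi_i$, so that $\langle R,u\rangle=\sum_j\langle r_j,\psi_j\rangle$. Suppose some $\psi_j$ has a nonzero coordinate. Condition on all randomness except that coordinate of $r_j$. Its $q$ values give distinct values of $\langle R,u\rangle$, which is the first alternative.

Otherwise every $\psi_j$ is zero, so $\langle R,u\rangle$ is always zero. If $\|u\|_1=n+1$, then any nonzero block of $u$ is the coefficient vector of a polynomial as in the claim. This is impossible on a no-instance. $\blacksquare$

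### B.5 Proof of Lemma 2

By translating $f$, we may assume the times are $1,\dots,r$. Let $t_1$ and $t_2$ be the first and last accepted times, if there are any. Set $f$ to zero outside $(t_1-r,t_2]$. This changes no window with $t_1\le t\le t_2$, so it does not reduce the number of accepted times.

Since $t_2-t_1<r$, the windows at $t_1$ and $t_2$ cover $(t_1-r,t_2]$. The new $f$ thus has total mass at most $2\sigma$, and is supported on the $2r-1$ integers in $[2-r,r]$. There are at most $(2r)^{2\sigma}$ such functions, and it suffices to take a union bound over them.

Fix one, and let $I_t$ indicate acceptance at time $t$. A block of $v$ affects $I_t$ only if it contains a lag $i$ with $f(t-i)>0$. So each block affects at most $D=2\sigma\ell$ of the indicators.

Finner's inequality [Fin92] states the following. If $\chi_t\ge0$ are functions of independent variables, and each variable affects at most $D$ of them, then $\mathbb E\prod_t\chi_t\le\prod_t(\mathbb E\chi_t^D)^{1/D}$. With $\chi_t=\exp(I_t/D)$, it gives
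$$\mathbb E\exp\Big(\frac1D\sum_tI_t\Big)\le(1+2p)^{r/D}\le\exp(2pr/D).$$
By Markov's inequality, $\Pr(\sum_tI_t>2pr+D\lambda)\le\exp(-\lambda)$. Take $\lambda=2\sigma\ln(2r)+3\le5\sigma\ln(2r)$. The total failure probability is at most $\exp(-3)<0.05$. $\blacksquare$

### B.6 Proof of Lemma 3

Let $N_g(e)\in\{0,\dots,k\}$ count the elements of $U$ that lie in cell $g$ and are congruent to $e$ modulo $B$. Then
$$w(U)=\sum_g\sum_{e\in[B]}N_g(e)\,v^g_e.$$
Let $u_g$ be a most frequent value of $N_g$. Let $\Delta_g$ be the number of $e$ with $N_g(e)\ne u_g$, and let $\Delta=\sum_g\Delta_g$. None of these quantities is random.

**Case 1: $\Delta\le q^2$.** Replacing every $N_g(e)$ by $u_g$ changes the sum by at most $kq^2$. By Eq. (3), the event $|w(U)-c|<1$ therefore implies
$$\Big|\frac{(1+\beta)B}2\big(\|u\|_1-n-1\big)+(1-\beta)\Gamma\langle R,u\rangle\Big|<2kq^2 .$$
Since $(1-\beta)\Gamma\ge4kq^2$, at most one integer value of $\langle R,u\rangle$ satisfies this. Under the first alternative of Lemma 1(ii), the probability is thus at most $1/q$. Under the second, the left side is at least $B/2\ge2kq^2$, so the probability is zero.

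**Case 2: $\Delta>q^2$.** Condition on $R$, and generate each word $v^g$ as follows. Order its $B$ positions uniformly at random, and group the first $B/2$ into $B/4$ consecutive pairs. In each pair, a fair coin decides which position receives $1$ and which receives $\beta$. Fill the other positions in order, using the remaining ones first. By symmetry, $v^g$ has the required distribution.

Call a pair *split* if $N_g$ differs on its two positions. Let $Y_g$ count the split pairs of cell $g$, and let $Y=\sum_gY_g$. Whatever value $N_g$ takes at the first position of a pair, at least $\Delta_g$ positions have a different value. So a pair is split with probability $p_g\ge\Delta_g/B$, and $\mathbb EY\ge\Delta/4>q^2/4$.

There are $p_gB(B-1)$ ordered split pairs of positions. Hence two given pairs of the same cell are both split with probability at most
$$\frac{(p_gB(B-1))^2}{B(B-1)(B-2)(B-3)}\le p_g^2\,(1+8/B),$$
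where we used $B\ge8$. It follows that
$$\operatorname{Var}Y_g\le\mathbb EY_g+(B/4)^2\cdot8p_g^2/B\le3\,\mathbb EY_g.$$
The $Y_g$ are independent, so Chebyshev's inequality gives $\Pr(Y<q^2/8)\le12/\mathbb EY\le48/q^2$.

Now condition also on the orderings. Then $w(U)$ is a constant plus a linear combination of $Y$ independent fair bits, with coefficients of absolute value at least $1-\beta$. By Erdős's theorem [Erd45], such a sum lies in any open interval of length $1-\beta$ with probability at most $\binom{Y}{\lfloor Y/2\rfloor}2^{-Y}\le Y^{-1/2}$. At most $3/(1-\beta)$ such intervals are needed to cover $(c-1,c+1)$. Altogether,
$$\Pr(|w(U)-c|<1)\le\frac{48}{q^2}+\frac{3\sqrt8}{(1-\beta)q}\le\frac{57}{(1-\beta)q}.\qquad\blacksquare$$

## C Proof of Proposition 1

Let $\iota=\ln(2NT^2)$. The algorithm proceeds in epochs. At the start of an epoch, suppose the pair $s$ has $n_s$ observations, with mean $\widehat h(s)$. Set $\underline h(s)=\max\{0,\widehat h(s)-\sqrt{\iota/(2n_s)}\}$, or $\underline h(s)=0$ if $n_s=0$. Compute a length-$T$ policy $\pi$ that minimizes the total loss under $\underline h$. Play $\pi_t$ at each time $t$, until some pair $s$ has been observed $\max\{1,n_s\}$ times in the epoch. There are at most $1+N(1+\log_2T)$ epochs.

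By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ we always have
$$0\le h(s)-\underline h(s)\le\sqrt{2\iota/\max\{1,n_s\}}.$$

Fix an epoch, and let $\pi^\star$ be an optimal policy. Splice the actions of $\pi^\star$ during the epoch into $\pi$. Each of the two junctions affects at most $m$ losses. Since $\pi$ minimizes the $\underline h$-loss, its $\underline h$-loss during the epoch is at most that of $\pi^\star$ plus $2m$. The player's tallies agree with those of $\pi$ after the first $m$ timesteps of the epoch. So the epoch contributes to the CPR at most $3m$ plus the sum of $h-\underline h$ over the pairs played.

The $j$th observation of $s$ occurs in an epoch with $j\le2\max\{1,n_s\}$, so its term is at most $2\sqrt{\iota/j}$. By Cauchy–Schwarz, these terms sum to at most $4\sqrt{\iota NT}$. Hence
$$\mathbb E[\mathcal R^{\rm cp}]\le4\sqrt{\iota NT}+3m\big(1+N(1+\log_2T)\big)+1.\qquad\blacksquare$$

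## D Proof of Proposition 2

Define the *gain* of a timestep as $1-\text{loss}/\alpha$. If the optimal policy has total gain at most $7T/8$, there is nothing to prove. Otherwise, the set $\mathcal G$ of timesteps where it gains at least $1/2$ has size above $3T/4$. At these timesteps it plays $x_1$ with a tally within $1/2$ of $z^\star$. In particular, $z^\star-1/2\le\|w\|_1$.

Let $W=\|w\|_1-w_0$. For each lag $i$, at most $m+T/4<|\mathcal G|/2$ timesteps $t\in\mathcal G$ have $t-i\notin\mathcal G$. Averaging the tally over $\mathcal G$ therefore gives $z^\star+1/2\ge w_0+W/2$.

Suppose the greedy policy plays $x_1$ a total of $P$ times, and let $s_t$ be the tally it would obtain by playing $x_1$ at time $t$. Then $\sum_t(s_t-w_0)\le PW$, and each rest contributes more than $W/2$ to this sum. Hence $P\ge T/3$.

Because the weights are non-increasing, we have $s_{t+1}\ge s_t$ after a play of $x_1$. After a rest we have $s_{t+1}\ge s_t-1>z^\star-1/2$. If the policy has not rested before time $t\ge m$, then $s_t=\|w\|_1\ge z^\star-1/2$. So $s_t\ge z^\star-1/2$ for all $t\ge m$, and each play of $x_1$ from time $m$ onward gains at least $1/2$. The total gain is at least $(T/3-m)/2\ge T/8$, and so $\mathcal R^{\rm cp}\le\frac78\alpha T$. $\blacksquare$
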